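# THE OPTIMAL LOCAL ORDER OF CONVERGENCE OF QUASI-NEWTON MULTIPLIER METHODS WITH LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Quasi-Newton multiplier methods for $n$ variables and $m<n$ nonlinear equality constraints are considered. The constraint gradients are assumed independent, the Hessian of the augmented Lagrangian positive definite and Hölder continuous with exponent $\alpha$ at the solution, and the initial point and matrix accurate. Glad's theorem on superlinear convergence is strengthened. With an accurate line search and a fixed number of corrections using only constraint values, the R-order is at least the root $\tau>1$ of $\tau^r=\tau^{r-1}+\alpha$, where $r=n-m$. For $r\ge2$, no deterministic method using one gradient and the function values on one search line per iteration can guarantee a higher order. Without corrections, a step length rule alone gives an order $\sigma>1$ such that $(\sigma-1)/(\tau-1)\to1$ as $r\to\infty$.

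## 1. INTRODUCTION

The problem treated in this report is

minimize $f(x)$
subject to $g(x)=0$,

where $x\in\mathbb R^n$, $g(x)\in\mathbb R^m$ and $0\le m<n$. The number of degrees of freedom is $r=n-m$. The Jacobian of $g$ is written $G$, and $\nabla$ denotes the gradient with respect to $x$.

Glad (1975, 1979) studied methods built on the augmented Lagrangian

$$F(x,u)=f(x)+u^Tg(x)+\frac c2\,g(x)^Tg(x),\qquad c\ge0.$$

His algorithm A1 alternates an update of $u$ with the step

$$x_{k+1}=x_k-a_kB_k^{-1}\nabla F(x_k,u_{k+1}),\tag{1}$$

where $B_k$ approximates $F_{xx}$. Algorithm A2 is the case $a_k=1$ with the Davidon-Fletcher-Powell (DFP) update. His main result (Theorems 3 and 4 in section 2 of the 1975 report) is that A2 converges locally and superlinearly in $(x,u)$ when $u_{k+1}=h(x_k,B_k)$, where

$$h(x,B)=(GB^{-1}G^T)^{-1}(g-GB^{-1}\nabla f)-cg.\tag{2}$$

That result is proved for equality constraints, inequalities having been reduced to this case by strict complementarity. Related theorems, including superlinear convergence of $x_k$ alone, are due to Tapia (1977), Boggs, Tolle and Wang (1982), and Byrd, Tapia and Zhang (1992). They give no order above one. Neither do the explicit bounds of type $(C/k)^{k/2}$ of Rodomanov and Nesterov (2022) for unconstrained problems. Explicit superlinear bounds for linear constraints are given in arXiv:2612.40203.

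Orders above one are known for unconstrained problems with line search. Let $e_k$ be the error. Burmeister (1973) proved $e_{k+n}=O(e_k^2)$, which gives the R-order $2^{1/n}=1+O(1/n)$, and Stoer (1975) allowed approximate searches. Higher orders were obtained by Schuller (1974) and Ritter (1980) under additional conditions on the generated directions. In particular, Ritter proved $e_{k+1}=O(e_ke_{k-n+1})$. Powell (1984) discussed whether such conditions are needed, and Xu and Hu (2026) showed that without them the last estimate fails for $n=3$. No Q-order above one can be guaranteed, see Liu, Li and Wen (2026).

For other updates, conditions on the directions have been avoided by using more derivative information. Griewank, Schlenkrich and Walther (2006) do so for equations, with an adjoint update. Kumada, Marumo and Takeda (2027) reach the order implied by Ritter's estimate by computing generalized eigenvectors of the exact Hessian.

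Here the optimal order is determined for the constrained problem, with first derivatives only and no condition on the directions. It is the root $\tau>1$ of

$$\tau^{r-1}(\tau-1)=\alpha,\tag{3}$$

where $\alpha$ is the Hölder exponent of $F_{xx}$. Glad's hypotheses are the case $\alpha=1$. For large $r$ one has $\tau-1\sim(\ln r)/r$.

It is not enough to add an exact line search to Glad's method. The appendix shows that A1 with (2) and exact searches can have R-order one, even for a quadratic program in two variables. The cause is the constraint violation, which the line search does not remove and which curved constraints create anew at each step.

Section 2 gives two remedies, both for starts near the solution and its Hessian. The first adds feasibility corrections and has order at least $\tau$ (Theorem 2). The second uses (1) and (2) unchanged, prescribes only $a_k$, and has order at least $1+(1-o(1))(\ln r)/r$ (Theorem 3). Section 3 shows that, for $r\ge2$, no deterministic method with one gradient and one search line per iteration can guarantee more than $\tau$, whatever formulas it uses (Theorem 4).

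## 2. LOCAL CONVERGENCE AND ITS ORDER

### 2.1 Assumptions on the problem.

The following conditions are imposed at the solution $\bar x$, with multiplier $\bar u$.

(i) $f$ and $g$ are of class $C^2$ near $\bar x$, $g(\bar x)=0$ and $\nabla F(\bar x,\bar u)=0$.

(ii) $\bar G=G(\bar x)$ has rank $m$.

(iii) $A=F_{xx}(\bar x,\bar u)$ is positive definite.

(iv) $\|F_{xx}(x,\bar u)-A\|\le K_1\|x-\bar x\|^\alpha$ near $\bar x$, where $0<\alpha\le1$.

Second order sufficiency implies (iii) for large $c$. By (i) and (iv),

$$F_{xx}(x,u)=A+O(\|x-\bar x\|^\alpha+\|u-\bar u\|).$$

The R-order of a sequence of errors $e_k\to0$ is $\liminf(-\ln e_k)^{1/k}$. Norms are Euclidean or spectral.

### 2.2 Two algorithms and their superlinear convergence.

Any update in the convex Broyden class is allowed:

$$\Phi(B,s,y)=(1-\phi)\Big(B-\frac{Bss^TB}{s^TBs}\Big)+\phi\Big(I-\frac{ys^T}{y^Ts}\Big)B\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts}.$$

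The parameter $\phi\in[0,1]$ may vary with $k$. DFP is $\phi=1$ and BFGS is $\phi=0$. The matrix $B_0$ is symmetric, and iteration $k$ is as follows.

1) Put $u_{k+1}=h(x_k,B_k)$ and $d_k=-B_k^{-1}\nabla F(x_k,u_{k+1})$. Stop if $d_k=0$.

2) Choose $a_k$ and put $z=x_k+a_kd_k$.

3) Apply the correction $z:=z-Y_kg(z)$ a prescribed number of times, where $Y_k=B_k^{-1}G^T(GB_k^{-1}G^T)^{-1}$ and $G=G(x_k)$. Put $x_{k+1}=z$.

4) Put $B_{k+1}=\Phi(B_k,s_k,y_k)$, where $s_k=x_{k+1}-x_k$ and $y_k=\nabla F(x_{k+1},u_{k+1})-\nabla F(x_k,u_{k+1})$.

A *search step* is one where $a_k$ is chosen so that, for a fixed $K_2$,

$$\Big|a_k-\frac{d_k^TB_kd_k}{d_k^TAd_k}\Big|\le K_2\|d_k\|^\alpha.\tag{4}$$

It is shown below that an exact line search achieves this, and so does one quadratic interpolation.

**Algorithm 1.** Every step is a search step, followed by ten corrections.

**Algorithm 2.** If $\|g(x_k)\|\le(d_k^TB_kd_k)^{3/4}$, a search step is taken. Otherwise $a_k=1$ (a *unit step*). There are no corrections.

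Algorithm 2 is Glad's A1 with a particular step length. The corrections in Algorithm 1 are repeated second order corrections, a known device, see e.g. Mayne and Polak (1982). They need no new derivatives. They can also be viewed as a change of multiplier: if $w$ is the sum of the ten vectors $g(z)$, then (1) holds with $u_{k+1}+(GB_k^{-1}G^T)^{-1}w/a_k$ in place of $u_{k+1}$.

Both algorithms are invariant under affine changes of $x$, apart from the value of $K_2$. In the lemmas and proofs of this section it is therefore assumed that $\bar x=0$ and $A=I$. Let the columns of $Z$ be an orthonormal basis of the null space of $\bar G$, and put

$$e_k=\|x_k\|,\qquad\gamma_k=\|g(x_k)\|,\qquad t_k=Z^Td_k,\qquad M_k=Z^TB_kZ.$$

When one iteration is studied, the index $k$ is dropped and $k+1$ is written $+$. Constants denoted by $C$, or implied by $O(\cdot)$, do not depend on $k$, on $\phi$, or on the number $\delta$ introduced later.

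**Lemma 1.**
Let $\frac12I\le B\le2I$ and let $e$ be small. Put $\omega=\|(B-I)d\|+e^{1+\alpha}$. Then

(a) $u_+-\bar u=O(e)$, $\ e/C\le\|d\|\le Ce$, and

$$d=Zt+O(\gamma+e^2),\qquad Mt=-Z^Tx+O(\gamma+e^{1+\alpha});$$

(b) $e_++\|u_+-\bar u\|+\|s-d\|+|a-1|e=O(\omega)$;

(c) $s=ad+O(\gamma+e^2)$ and $\gamma_+\le|1-a|\gamma+O(e^2)$. In Algorithm 1, $\gamma_+=O(e^{11})$.

**Proof.**
Since $h(0,B)=\bar u$ and $h$ is Lipschitz in $x$, uniformly in $B$, one has $u_+-\bar u=O(e)$. Hence

$$-Bd=x+\bar G^T(u_+-\bar u)+O(e^{1+\alpha}),\tag{5}$$

so $d=O(e)$ and $Z^TBd=-Z^Tx+O(e^{1+\alpha})$. Formula (2) gives $Gd=-g$, and thus

$$\bar G(x+d)=O(e^2),\qquad\bar Gd=O(\gamma+e^2).$$

Both $Z^Tx$ and $\bar Gx$ are therefore $O(\|d\|+e^{1+\alpha})$, which gives $e=O(\|d\|)$. The estimate of $\bar Gd$ gives $d=Zt+O(\gamma+e^2)$, and (a) follows.

Next, $Z^T(x+d)=-Z^T(B-I)d+O(e^{1+\alpha})$, so $x+d=O(\omega)$. Then (5) gives $u_+-\bar u=O(\omega)$. By (4), or because $a=1$, also $|a-1|e=O(\omega)$.

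Taylor's formula gives $g(x+ad)=(1-a)g(x)+O(e^2)$. For $z=O(e)$ one has $G(z)Y=I+O(e)$. Each correction therefore moves $z$ by $O(\|g(z)\|)$ and multiplies $\|g(z)\|$ by a factor $O(e)$. The total movement is $O(|1-a|\gamma+e^2)$. Since $\gamma=O(e)$, this proves (c) and the rest of (b). ∎

Part (a) does not depend on the choice of $a$. It shows that $P(a)=F(x+ad,u_+)$ satisfies $P''(a)=\|d\|^2(1+O(e^\alpha))$ on $[0,3]$, while $P'(0)=-d^TBd$. Thus (4) holds, with a suitable $K_2$, for the first local minimizer of $P$ and also for

$$a=\frac{-P'(0)}{2\,(P(1)-P(0)-P'(0))}.\tag{6}$$

With (6), an iteration costs one evaluation of $(\nabla f,G)$ and a fixed number of values of $f$ and $g$. Part (a) also shows that the iteration stops only at $\bar x$. Statements about rates below refer to runs that do not stop.

The update has a simple form when $y=s$. In an orthonormal basis whose first vector is $q$,

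$$B=\begin{pmatrix}\beta&b^T\\b&N\end{pmatrix}\quad\text{gives}\quad\Phi(B,q,q)=\begin{pmatrix}1&0\\0&N-\kappa bb^T\end{pmatrix},\quad\kappa=\frac{1-\phi}\beta.\tag{7}$$

This is used first to show that Glad's conclusion is retained. The argument is the usual one of bounded deterioration, as in Dennis and Moré (1974), with an eigenvalue property due to Fletcher (1970).

**Theorem 1.**
Assume (i)-(iv). If $\|x_0-\bar x\|$ and $\|B_0-A\|$ are small enough, then Algorithms 1 and 2 are well defined, $a_k\to1$, and

$$\frac{\|x_{k+1}-\bar x\|+\|u_{k+1}-\bar u\|}{\|x_k-\bar x\|}\to0.$$

In the normalized variables, $\frac12I\le B_k\le2I$, $e_{k+1}\le e_k/2$ and $|a_k-1|\le\frac12$ for all $k$.

**Proof.**
By Lemma 1 there is an $\varepsilon\in(0,\frac12)$ such that $\|B-I\|\le\varepsilon$ and $e\le\varepsilon$ imply

$$e_+\le e/2,\quad|a-1|\le\tfrac12,\quad\|s-d\|\le\|d\|/2,\quad\|B-I\|\,\|s-d\|\le\omega/2.\tag{8}$$

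Put $q=s/\|s\|$ and $B^\circ=\Phi(B,q,q)$. The map $\Phi$ is smooth and is unchanged when $s$ and $y$ are scaled together. Since $y=s+O(e^\alpha\|s\|)$, it follows that $B_+=B^\circ+O(e^\alpha)$.

In (7), let $S=N-bb^T/\beta$, so that $S\le N-\kappa bb^T\le N$. The matrices $N$ and $S^{-1}$ are the trailing principal submatrices of $B$ and $B^{-1}$. Hence $\|B^\circ-I\|\le\|B-I\|$, and

$$\|B_+-I\|\le\|B-I\|+Ce^\alpha.$$

For a sufficiently good start, induction now gives $\|B_k-I\|\le\varepsilon$ and (8) for all $k$.

Let $T(B)=\operatorname{tr}(B+B^{-1})$. Then

$$T(B^\circ)\le2+\operatorname{tr}N+\operatorname{tr}S^{-1}=T(B)-q^T(B+B^{-1}-2I)q\le T(B)-\tfrac12\|(B-I)q\|^2.$$

Also $T(B_+)=T(B^\circ)+O(e^\alpha)$ and $\sum e_k^\alpha<\infty$. Summation shows that $(B_k-I)s_k=o(e_k)$. By (8),

$$\omega\le\|(B-I)s\|+\omega/2+e^{1+\alpha},$$

so $\omega=o(e)$. Lemma 1(b) completes the proof. ∎

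### 2.3 A measure of the remaining error.

A large error in $M_k$ may remain unnoticed for many iterations and then cause a slow step. The matrix and the step are therefore measured together.

Let $M$ be real symmetric of order $r$, let $\delta>0$, and put $M_\delta=M-(1+\mathrm i\delta)I$, where $\mathrm i^2=-1$. Then $\|M_\delta^{-1}\|\le1/\delta$. Define

$$\Delta(M)=|\det M_\delta|,\qquad V(M,v)=\|\operatorname{adj}(M_\delta)v\|=\Delta(M)\,\|M_\delta^{-1}v\|.$$

For fixed $M$ and $\delta$, $V$ is a norm in $v$.

**Lemma 2.**

(a) $\Delta$ and $V$ are nondecreasing in $\delta$, and

$$\Delta(M)\ge\delta^r,\qquad\delta^{r-1}\|v\|\le V(M,v)\le\Delta(M)\|v\|/\delta.$$

If $M\ge\frac12I$, then $V(M,v)\le2V(M,Mv)$.

(b) If $M'-M$ is symmetric, with norm at most $\eta$ and rank at most $j$, then

$$\Delta(M')\le(1+\eta/\delta)^j\Delta(M),\qquad V(M',v)\le(1+\eta/\delta)^{j+1}V(M,v).$$

(c) Let $\kappa$ be real and

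$$M=\begin{pmatrix}\beta&b^T\\b&N\end{pmatrix},\quad M^\circ=\begin{pmatrix}1&0\\0&N-\kappa bb^T\end{pmatrix},\quad q=\begin{pmatrix}1\\0\end{pmatrix},\quad b^\circ=\begin{pmatrix}0\\b\end{pmatrix}.$$

Then

$$V(M^\circ,b^\circ)\le\delta\,V(M,q),\qquad\Delta(M^\circ)\le\delta\,(1+|\kappa|\,\|b\|)\,V(M,q).$$

**Proof.**
(a) In an eigenbasis of $M$, with eigenvalues $\lambda_l$,

$$\Delta^2=\prod_l\big((\lambda_l-1)^2+\delta^2\big),\qquad V^2=\sum_jv_j^2\prod_{l\ne j}\big((\lambda_l-1)^2+\delta^2\big).$$

All the claims follow from these formulas.

(b) Put $E=M'-M$. Then

$$M'_\delta=(I+EM_\delta^{-1})M_\delta,\qquad(M'_\delta)^{-1}=\big(I-(M'_\delta)^{-1}E\big)M_\delta^{-1}.$$

The matrix $EM_\delta^{-1}$ has at most $j$ nonzero eigenvalues, each of modulus at most $\eta/\delta$. This proves the first bound. The second identity supplies the extra factor in the second.

(c) For $r=1$ one has $V(M,q)=1$, $\Delta(M^\circ)=\delta$ and $b^\circ=0$. For $r>1$ put $D=\det N_\delta$ and $w=DN_\delta^{-1}b$. Multiplication by $M_\delta$ verifies that

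$$\operatorname{adj}(M_\delta)q=\begin{pmatrix}D\\-w\end{pmatrix}.$$

Thus $|D|$ and $\|w\|$ are at most $V(M,q)$. The invertible matrix $N'=N_\delta-\kappa bb^T$ satisfies

$$\det N'=D-\kappa b^Tw,\qquad N'w=(\det N')\,b,$$

so that $\operatorname{adj}(N')b=w$. Since $M^\circ_\delta=\operatorname{diag}(-\mathrm i\delta,N')$, it follows that $V(M^\circ,b^\circ)=\delta\|w\|$ and $\Delta(M^\circ)=\delta|D-\kappa b^Tw|$. ∎

The independence of $\operatorname{adj}(N')b$ from $\kappa$ is the mechanism behind the theorem of Dixon (1972) on the equivalence of Broyden updates.

For a run covered by Theorem 1, and $k\ge1$, put

$$W_k(\delta)=V(M_k,t_k)+\Delta(M_k)\,e_{k-1}.$$

This is nondecreasing in $\delta$, and $W_k(\delta)\le Ce_{k-1}$ for $\delta\le1$.

**Lemma 3.**
For each $C_0\ge1$ there are $C$ and $\delta^*\in(0,1)$ such that the following holds for $0<\delta\le\delta^*$.

(a) Every step satisfies $W_{k+1}(\delta)\le C\delta^{-3}(e_k/e_{k-1})\,W_k(\delta)$.

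(b) A search step with $e_k^\alpha\le\delta$ and $\gamma_k\le C_0\delta e_k$ satisfies $W_{k+1}(\delta)\le C\delta\,W_k(\delta)$.

(c) If $\gamma_k+e_k^2\le C_0\delta e_{k-1}$, then $\delta^{r-1}e_k\le CW_k(\delta)$.

**Proof.**
(a) The range of $B_+-B$ lies in the span of $y$ and $Bs$. So $M_+-M$ is bounded and has rank at most two. Lemma 2(a),(b) give

$$W_{k+1}\le\Delta(M_+)\big(\|t_+\|/\delta+e_k\big)\le C\delta^{-3}\Delta(M)e_k.$$

It remains to use $\Delta(M)\le W_k/e_{k-1}$.

(b) By Lemma 1(a), $d=Zt+O(\delta e)$. For small $\delta^*$, $\|t\|$ is therefore comparable to $e$. Put $q=t/\|t\|$, and partition $M$ as in Lemma 2(c) in an orthonormal basis beginning with $q$. Let $\kappa=(1-\phi)/\beta$.

Condition (4) gives $a=\beta+O(\delta)$. By Lemma 1(c) and $y=s+O(e^\alpha\|s\|)$, both $s$ and $y$ have the form $\beta\|t\|(Zq+O(\delta))$. Hence $B_+=\Phi(B,Zq,Zq)+O(\delta)$. Since $Z^T\Phi(B,Zq,Zq)Z=\Phi(M,q,q)$, formula (7) gives

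$$M_+=M^\circ+O(\delta).\tag{9}$$

Lemma 1(c) also gives $\gamma_+=O(\delta e)$. Applying Lemma 1(a) at $x_+$ and at $x$,

$$M_+t_+=-Z^Tx-Z^Ts+O(\delta e)=Mt-\beta t+O(\delta e)=\|t\|\big(b^\circ+O(\delta)\big).\tag{10}$$

By (9) and Lemma 2(b), replacing the matrix argument $M_+$ by $M^\circ$ in $V$ or $\Delta$ costs a constant factor. Thus (10) and Lemma 2(a),(c) give

$$V(M_+,t_+)\le CV(M^\circ,M_+t_+)\le C\|t\|\big(V(M^\circ,b^\circ)+\Delta(M^\circ)\big)\le C\delta V(M,t),$$

$$\Delta(M_+)e\le C\Delta(M^\circ)\|t\|\le C\delta V(M,t).$$

Adding these proves (b).

(c) Lemma 1(a) gives $e_k\le C(\|t_k\|+\delta e_{k-1})$. Lemma 2(a) gives $W_k\ge\delta^{r-1}(\|t_k\|+\delta e_{k-1})$. ∎

### 2.4 The order when corrections are used.

In the next two proofs, $\ell_k=-\ln e_k$. Finitely many iterations are discarded and the rest are numbered from $-1$. The constants are unaffected by this, so $\ell_{-1}$ may be taken as large as required.

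**Theorem 2.**
Assume (i)-(iv), and let $\|x_0-\bar x\|$ and $\|B_0-A\|$ be small enough. For each run of Algorithm 1 there is a $\rho\in(0,1)$ such that

$$\|x_k-\bar x\|+\|u_k-\bar u\|\le\rho^{\tau^k}$$

for all large $k$, where $\tau$ is given by (3).

**Proof.**
Put $\delta_j=\max(e_j,e_{j-1}^2)^\alpha$. This sequence decreases, and it may be assumed that $\delta_0\le\delta^*$. It is first shown that

$$W_{j+1}(\delta)\le C\delta\,W_j(\delta)\qquad\text{for }\delta_j\le\delta\le\delta^*.\tag{11}$$

If $\gamma_j\le\delta e_j$, this is Lemma 3(b). Otherwise Lemma 1(c) and $e_{j-1}^2\le\delta$ give

$$\frac{e_j}{e_{j-1}}<\frac{\gamma_j}{\delta e_{j-1}}\le\frac{Ce_{j-1}^{10}}\delta\le C\delta^4,$$

and (11) follows from Lemma 3(a).

Fix $p\ge0$. Use (11) with $\delta=\delta_j$ for $0\le j\le p$, and with $\delta=\delta_p$ for the next $r-1$ steps. Since $W$ is nondecreasing in $\delta$,

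$$W_{p+r}(\delta_p)\le(C\delta_p)^{r-1}\,W_0(\delta_0)\prod_{j=0}^p(C\delta_j).$$

For $k=p+r$ one has $\gamma_k+e_k^2=O(e_{k-1}^2)=O(\delta_pe_{k-1})$, so Lemma 3(c) applies. The factors $\delta_p^{r-1}$ cancel, leaving

$$e_{p+r}\le C_1e_{-1}\prod_{j=0}^p(C_2\delta_j)\tag{12}$$

with constants $C_1,C_2\ge1$.

Put $C_3=(\ln C_2)/\alpha$ and take $\ell_{-1}\ge\tau^{r-1}+C_3+\ln C_1$. The inequality $\ell_j\ge\tau^j+C_3$ then holds for $-1\le j<r$. Suppose it holds for $-1\le j<p+r$. Since $\tau\le2$,

$$-\ln(C_2\delta_j)=\alpha\min(\ell_j,2\ell_{j-1})-\alpha C_3\ge\alpha\tau^j,\qquad0\le j\le p.$$

By (3), $\alpha\sum_{j=0}^p\tau^j=\tau^{p+r}-\tau^{r-1}$. So (12) gives $\ell_{p+r}\ge\tau^{p+r}+C_3$, which completes the induction.

Returning to the original numbering only changes $\rho$. The bound for $u_k$ follows from $u_k-\bar u=O(e_{k-1})$. ∎

For linear constraints and feasible $x_0$, all the corrections vanish. Both algorithms then coincide with A1 with a line search at each iteration, and Theorem 2 applies to that method directly.

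### 2.5 The order when only the step length is chosen.

Let $J$ be the least positive integer with $(5/4)^J\ge r+20+4J$, and put $L=r+20+4J$. Define $\sigma>1$ by

$$\sigma^{L-1}(\sigma-1)=\alpha/3.$$

**Theorem 3.**
Assume (i)-(iv), and let $\|x_0-\bar x\|$ and $\|B_0-A\|$ be small enough. For each run of Algorithm 2 there is a $\rho\in(0,1)$ such that

$$\|x_k-\bar x\|+\|u_k-\bar u\|\le\rho^{\sigma^k}$$

for all large $k$. For fixed $\alpha$ and $r\to\infty$, both $\sigma-1$ and $\tau-1$ are asymptotic to $(\ln r)/r$.

**Proof.**
A unit step gives $\gamma_{j+1}=O(e_j^2)$. At a search step $\gamma_j=O(e_j^{3/2})$. In both cases $\gamma_{j+1}\le\gamma_j+O(e_j^2)$ and $\gamma_{j+1}=O(e_j^{3/2})$.

If $j<k$ are both unit steps, summation gives $\gamma_k=O(e_j^2)$, while the test in the algorithm gives $e_k^{3/2}=O(\gamma_k)$. For large $\ell_{-1}$ it follows that

$$\ell_k\ge\tfrac43\ell_j-C\ge\tfrac54\ell_j.\tag{13}$$

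Fix $p\ge0$. Put $\lambda_j=\frac\alpha2\ell_{\min(j,p)}$ and $\delta_j=\exp(-\lambda_j)$. By Lemma 3, step $j$ multiplies $W(\delta_j)$ by at most $C\delta_j$ if it is a search step, and by at most $C\delta_j^{-3}$ if it is a unit step. Lemma 3(c) applies at $k=p+L$ with $\delta=\delta_p$, because $e_{k-1}^{1/2}\le\delta_p$. Using monotonicity in $\delta$ and taking logarithms,

$$\ell_{p+L}\ge\ell_{-1}-C-(r-1)\lambda_p+\sum_{j=0}^{p+L-1}(\lambda_j-C)-4\sum_{\substack{0\le j<p+L\\ j\text{ unit step}}}\lambda_j.$$

Let $\nu$ be the number of unit steps with $p<j<p+L$. By (13), the unit steps with $j\le p$ contribute at most $5\lambda_p$ to the last sum, so that sum is at most $(5+\nu)\lambda_p$. For $j\le p$ and large $\ell_{-1}$, one has $\lambda_j-C\ge\alpha\ell_j/3$. Hence

$$\ell_{p+L}\ge\ell_{-1}-CL+\frac\alpha3\sum_{j=0}^p\ell_j+4(J-\nu)\lambda_p.\tag{14}$$

Note that $\sigma^L\le L$. Indeed, if $\sigma<1+1/L$ then $\sigma^L<3$. Otherwise $\sigma^L=\alpha\sigma/(3(\sigma-1))\le(L+1)/3$.

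Take $\ell_{-1}\ge CL+\sigma^{L-1}$. Then $\ell_j\ge\sigma^j$ for $0\le j<L$. Suppose this holds for $0\le j<p+L$. There are two cases.

If $\nu\le J$, then (14) gives

$$\ell_{p+L}\ge\sigma^{L-1}+\frac\alpha3\sum_{j=0}^p\sigma^j=\sigma^{p+L}.$$

If $\nu\ge J+1$, then (13) gives

$$\ell_{p+L}\ge(5/4)^J\ell_p\ge L\sigma^p\ge\sigma^{p+L}.$$

This completes the induction, and the error bound follows as in Theorem 2.

Finally, for fixed $\theta>0$ and $t=1+\theta(\ln L)/L$, one has $t^{L-1}(t-1)=L^{\theta-1+o(1)}$. This tends to $0$ for $\theta<1$ and to $\infty$ for $\theta>1$. Thus $\sigma-1\sim(\ln L)/L$, and likewise $\tau-1\sim(\ln r)/r$. Since $L=r+O(\ln r)$, the last assertion follows. ∎

## 3. A LIMIT ON THE ORDER OF ANY METHOD WITH ONE LINE SEARCH PER GRADIENT

A deterministic method will be called a *line method* if, on problems with linear constraints and a feasible starting point, it works as follows. It knows the constraints, $f(x_0)$ and $\nabla f(x_0)$. In iteration $k$ it

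1) chooses a line through $x_k$ and receives the values of $f$ on the whole line,

2) chooses $x_{k+1}$ on that line and receives $\nabla f(x_{k+1})$.

The choices may depend in any way on everything received so far. A method that stops is regarded as repeating its last point.

Algorithms 1 and 2, with prescribed $\phi$ and with exact searches or rule (6), are line methods. So is every deterministic method that only evaluates $(f,\nabla f)$ at one arbitrary point per iteration, since the line can be drawn through that point. This includes A2 with any multiplier formula and any secant or multisecant update built from these data.

The proof below changes the function while the method runs, an idea familiar from Nemirovsky and Yudin (1983). Earlier results on maximal orders include Brent, Winograd and Wolfe (1973) for one equation, and Jankowska (1979) for systems under a condition on the position of the iterates.

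**Theorem 4.**
Let $r\ge2$, $0<\alpha\le1$ and $0<\varepsilon<1$. Write $x=(\xi,\zeta)\in\mathbb R^r\times\mathbb R^m$. For every line method started at $x_0=0$ there is a problem with $g(x)=\zeta$ and $f\in C^2(\mathbb R^n)$ such that

(a) $\|f_{xx}-I\|\le\varepsilon$ everywhere, $f_{xx}$ is $\alpha$-Hölder with constant $\varepsilon$, and $\|x_0-\bar x\|\le\varepsilon$;

(b) for some $\rho\in(0,1)$, $\ \|x_k-\bar x\|\ge\rho^{\tau^k}$ for all $k$.

**Proof.**
Take the objective in the form $f(\xi)+\frac12\|\zeta\|^2$. A line in $\mathbb R^n$ projects to a line or a point in $\mathbb R^r$, and the method learns only about $f$ on that projection. It is therefore enough to treat $m=0$, allowing lines to degenerate to points.

Let $\Lambda_{k+1}$ be the line chosen in iteration $k$. It contains $x_k$ and $x_{k+1}$. For $j\le0$ put $x_j=0$ and $\Lambda_j=\{0\}$. For a small $\eta>0$ define

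$$\mu_j=\eta\quad(j\le0),\qquad\mu_{k+1}=\eta\,2^{-k}\mu_k\,\mu_{k-r+1}^\alpha\quad(k\ge0).\tag{15}$$

Functions $f_k$, with minimizers $z_k$, and hyperplanes $\Pi_k$ will be constructed with three properties.

- On $f_k$ the method generates $\Lambda_1,x_1,\dots,\Lambda_k,x_k$.
- $\Pi_k$ contains $\Lambda_{k-r+2},\dots,\Lambda_k$, and $\operatorname{dist}(z_k,\Pi_k)\ge\mu_k$.
- $\|z_k-z_{k-1}\|\le4\mu_k$.

Start with $f_0=\frac12\|x-z_0\|^2$, where $\|z_0\|=\eta$, and $\Pi_0=z_0^\perp$. Use the same $z_j$ and $\Pi_j$ for $j<0$. Since $\mu_{k+1}\le\eta\mu_k$ for $k\ge0$, the last two properties imply, for small $\eta$,

$$\operatorname{dist}(z_k,\Lambda_j)\ge\mu_j/2\qquad(j\le k).\tag{16}$$

Suppose $f_k$ has been constructed. Run the method on $f_k$ until it chooses $\Lambda_{k+1}$. Among the $r-1$ sets $\Lambda_{k-r+3},\dots,\Lambda_{k+1}$, consecutive ones meet. Their affine hull thus has dimension at most $r-1$. Let $\Pi_{k+1}$ be a hyperplane containing it. Denote the signed distance to $\Pi_j$ by $\pi_j(x)$. This is an affine function with a unit gradient $v_j$.

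If $|\pi_{k+1}(z_k)|\ge\mu_{k+1}$, put $\psi_k=0$. Otherwise put

$$\psi_k(x)=3\mu_{k+1}\,\chi\Big(\frac{x-z_k}R\Big)\,\frac{\pi_k(x)\,\pi_{k+1}(x)}{\pi_k(z_k)},\qquad R=\tfrac12\mu_{k-r+1}.$$

Here $\chi$ is a fixed smooth function, equal to one near zero, with compact support in the open unit ball. Let $f_{k+1}=f_k+\psi_k$. Only the case $\psi_k\ne0$ needs checking. The constants in the estimates depend only on $r$ and $\chi$.

*The earlier information is unchanged.* For $j\le k-r+1$, (16) shows that $\psi_k$ vanishes near $\Lambda_j$, and so near $x_j$. For $k-r+2\le j\le k$, the factor $\pi_k$ vanishes on $\Lambda_j$. For these $j$ both $\pi_k$ and $\pi_{k+1}$ vanish at $x_j\in\Lambda_j\cap\Lambda_{j+1}$, so $\nabla\psi_k(x_j)=0$. The method therefore makes the same choices on $f_{k+1}$, up to and including $\Lambda_{k+1}$. Its next choice on $f_{k+1}$ defines $x_{k+1}$.

*The change is small.* Since $R\ge\mu_k/2$, on the support of $\psi_k$ one has

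$$|\pi_k(x)/\pi_k(z_k)|\le1+R/\mu_k\le3R/\mu_k,\qquad|\pi_{k+1}(x)|\le\mu_{k+1}+R\le3R.$$

The derivatives of $\psi_k$ of order $l\le3$ are thus

$$O(\mu_{k+1}\mu_k^{-1}R^{2-l})=O(\eta\,2^{-k}R^{2+\alpha-l}).$$

In particular,

$$\|\nabla^2\psi_k(x)-\nabla^2\psi_k(x')\|\le C\eta\,2^{-k}R^\alpha\min(1,\|x-x'\|/R)\le C\eta\,2^{-k}\|x-x'\|^\alpha.$$

Summing over the stages, $\nabla^2f_{k+1}-I$ has norm and Hölder constant $O(\eta)$, uniformly in $k$.

*The minimizer moves away from the hyperplane.* One has

$$\nabla f_{k+1}(z_k)=3\mu_{k+1}\Big(v_{k+1}+\frac{\pi_{k+1}(z_k)}{\pi_k(z_k)}v_k\Big)=3\mu_{k+1}\big(v_{k+1}+O(\eta)\big).$$

Since $\nabla^2f_{k+1}=I+O(\eta)$, it follows that $z_k-z_{k+1}=3\mu_{k+1}(v_{k+1}+O(\eta))$. For small $\eta$ this gives

$$\|z_{k+1}-z_k\|\le4\mu_{k+1},\qquad|\pi_{k+1}(z_{k+1})|\ge(2-O(\eta))\mu_{k+1}\ge\mu_{k+1}.$$

The induction is complete.

The series $f=f_0+\sum\psi_k$ converges together with its first two derivatives. The minimizer of $f$ is $\bar x=\lim z_k$, and (a) holds for small $\eta$. No perturbation changes information given earlier, so the method generates the constructed points when applied to $f$. By (16), $\|x_k-\bar x\|\ge\mu_k/2$.

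Put $\ell_k=-\ln\mu_k$. By (15), $\ell_{k+1}=\ell_k+\alpha\ell_{k-r+1}+k\ln2-\ln\eta$. Since $\tau^{k+1}=\tau^k+\alpha\tau^{k-r+1}$, the numbers $Q_k=\max_{-r<j\le k}\ell_j\tau^{-j}$ satisfy

$$Q_{k+1}\le Q_k+(k\ln2-\ln\eta)\,\tau^{-k-1}.$$

They are therefore bounded, which proves (b). ∎

**Corollary.**
For $r\ge2$, the highest R-order that a line method can guarantee under (i)-(iv), from sufficiently good $x_0$ and $B_0$, is $\tau$. Algorithm 1 with rule (6) attains it.

**Proof.**
The problems of Theorem 4 satisfy (i)-(iv) with $\bar u=0$, and with uniform constants for $\varepsilon\le\frac12$. The matrix $B_0=\operatorname{diag}(I,(1+c)I)$ satisfies $\|B_0-A\|\le\varepsilon$. Now combine Theorems 2 and 4, with $\varepsilon$ arbitrarily small. ∎

## 4. CONCLUSIONS

Under Glad's local hypotheses, and also with a Hölder condition in place of his Lipschitz condition, formula (2) and the classical updates can give much more than superlinear convergence. With accurate searches and corrections the order is at least $\tau$, which depends on the dimensions only through $n-m$. Section 3 shows that, for $n-m\ge2$, no other multiplier formula, matrix update or use of old information can improve this guarantee within the class of line methods. A step length rule alone gives the same leading term of $\tau-1$ for large $n-m$.

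The results are local and asymptotic, and no numerical tests are reported. The number ten in Algorithm 1 and the constants in $L$ were chosen to keep the proofs short. The exact order of Algorithm 2 for curved constraints is not determined here.

## 5. REFERENCES

arXiv:2612.40203 (2027)
Global Complexity of Quasi-Newton Method for Linear Equality Constrained Problem.

Boggs, P.T., Tolle, J.W. and Wang, P. (1982)
On the Local Convergence of Quasi-Newton Methods for Constrained Optimization. SIAM J. Control Optim., vol. 20, pp 161-171.

Brent, R.P., Winograd, S. and Wolfe, P. (1973)
Optimal Iterative Processes for Root-Finding. Numer. Math., vol. 20, pp 327-341.

Burmeister, W. (1973)
Die Konvergenzordnung des Fletcher-Powell-Algorithmus. Z. Angew. Math. Mech., vol. 53, pp 693-699.

Byrd, R.H., Tapia, R.A. and Zhang, Y. (1992)
An SQP Augmented Lagrangian BFGS Algorithm for Constrained Optimization. SIAM J. Optim., vol. 2, pp 210-241.

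Dennis, J.E. and Moré, J.J. (1974)
A Characterization of Superlinear Convergence and Its Application to Quasi-Newton Methods. Math. Comp., vol. 28, pp 549-560.

Dixon, L.C.W. (1972)
Quasi-Newton Algorithms Generate Identical Points. Math. Program., vol. 2, pp 383-387.

Fletcher, R. (1970)
A New Approach to Variable Metric Algorithms. Comput. J., vol. 13, pp 317-322.

Glad, T. (1975)
Algorithms for Nonlinear Minimization with Equality and Inequality Constraints Based on Lagrange Multipliers. Report 7503, Department of Automatic Control, Lund Institute of Technology.

Glad, T. (1979)
Properties of Updating Methods for the Multipliers in Augmented Lagrangians. J. Optim. Theory Appl., vol. 28, pp 135-156.

Griewank, A., Schlenkrich, S. and Walther, A. (2006)
A Quasi-Newton Method with Optimal R-Order without Independence Assumption. Matheon preprint.

Jankowska, J. (1979)
Theory of Multivariate Secant Methods. SIAM J. Numer. Anal., vol. 16, pp 547-562.

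Kumada, J., Marumo, N. and Takeda, A. (2027)
Optimal Curvature Pairs for BFGS: Global Superlinear and Doubly Exponential Convergence. arXiv:2612.45875.

Liu, B., Li, C. and Wen, Z. (2026)
The Minimum Q-Order of BFGS with Exact Line Search Is One. arXiv:2609.00596.

Mayne, D.Q. and Polak, E. (1982)
A Superlinearly Convergent Algorithm for Constrained Optimization Problems. Math. Program. Study, vol. 16, pp 45-61.

Nemirovsky, A.S. and Yudin, D.B. (1983)
Problem Complexity and Method Efficiency in Optimization. Wiley.

Powell, M.J.D. (1984)
On the Rate of Convergence of Variable Metric Algorithms for Unconstrained Optimization. Proc. International Congress of Mathematicians, Warszawa 1983, vol. 2, pp 1525-1539.

Ritter, K. (1980)
On the Rate of Superlinear Convergence of a Class of Variable Metric Methods. Numer. Math., vol. 35, pp 293-313.

Rodomanov, A. and Nesterov, Y. (2022)
Rates of Superlinear Convergence for Classical Quasi-Newton Methods. Math. Program., vol. 194, pp 159-190.

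Schuller, G. (1974)
On the Order of Convergence of Certain Quasi-Newton Methods. Numer. Math., vol. 23, pp 181-192.

Stoer, J. (1975)
On the Convergence Rate of Imperfect Minimization Algorithms in Broyden's β-Class. Math. Program., vol. 9, pp 313-335.

Tapia, R.A. (1977)
Diagonalized Multiplier Methods and Quasi-Newton Methods for Constrained Optimization. J. Optim. Theory Appl., vol. 22, pp 135-194.

Xu, J. and Hu, J. (2026)
A Counterexample to a Three-Step Convergence Bound for BFGS with Exact Line Search. arXiv:2611.02719.

## 6. APPENDIX

**Example where A1 with (2), DFP and exact line searches has R-order one.**

Let $x=(\xi,\zeta)\in\mathbb R^2$, $f=\frac12\xi^2+\frac12(1-c)\zeta^2$ and $g=\zeta$. Then $F=\frac12\|x\|^2+u\zeta$ and $y_k=s_k$. Write

$$d_k=p_k(\cos\theta_k,\sin\theta_k)^T,\qquad w_k=(-\sin\theta_{k-1},\cos\theta_{k-1})^T,\qquad\omega_k=\theta_k-\theta_{k-1},$$

where $p_k$ may have either sign. Take $B_0=I+\lambda_0w_0w_0^T$ with $\lambda_0>0$ small. By (7),

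$$B_k=I+\lambda_kw_kw_k^T,\qquad\lambda_{k+1}=\lambda_k\cos^2\omega_k.\tag{17}$$

The equation $Gd_k=-g$ and the first row of $B_kd_k=-\nabla F$ give

$$x_k=-d_k+\lambda_kp_k\sin\omega_k\,(\sin\theta_{k-1},0)^T.$$

The exact step length is $a_k=1+\lambda_k\sin^2\omega_k$, so

$$x_{k+1}=\lambda_kp_k\sin\omega_k\sin\theta_k\,(\cos\omega_k,\sin\omega_k)^T.$$

Hence $\theta_{k+1}=\theta_k-\theta_{k-1}+O(\lambda_{k+1})$ modulo $\pi$.

Without the error term, $\theta_k=(-1)^k\pi/3$ is a solution modulo $\pi$, and every real solution of the recurrence has period six. Choose $\theta_{-1}=-\pi/3$ and $\theta_0=\pi/3$, with $p_0\ne0$ arbitrarily small. The deviation of $\theta_k$ from $(-1)^k\pi/3$ is then at most $C\sum_{j\le k}\lambda_j$. For small $\lambda_0$, induction shows that it remains $O(\lambda_0)$ and that $\frac15\le\lambda_{k+1}/\lambda_k\le\frac13$. Consequently

$$\|x_{k+1}\|/\|x_k\|\ge\tfrac12\lambda_k\ge\tfrac12\lambda_05^{-k}.$$

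Thus $-\ln\|x_k\|=O(k^2)$, and the R-order is one.

**Example where A2 has R-order one.**

Let $f=\frac12\|x\|^2$ on $\mathbb R^2$, with no constraints, and keep the notation above. Then (17) still holds, and $x_{k+1}=-\lambda_kp_k\sin\omega_k\,w_k$. So $\theta_{k+1}=\theta_{k-1}+\pi/2+O(\lambda_{k+1})$ modulo $\pi$. The same induction, around $\theta_k=k\pi/4$, gives $\frac13\le\lambda_{k+1}/\lambda_k\le\frac23$ and $\|x_{k+1}\|\ge\frac12\lambda_k\|x_k\|$. Again $-\ln\|x_k\|=O(k^2)$.
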